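\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Variance Reduction Without Prediction in Randomized Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}\,}
\newcommand{\real}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\fam}{\mathcal{P}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\exc}{\mathrm{exc}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how far an exactly unbiased estimator of an additive treatment effect can outperform prediction. There are $n$ iid units, each treated independently with probability $\gamma$. For a fixed covariate adjustment, the normalized variance in excess of the optimum equals the mean squared error of the adjustment. We construct a family of linear models with auxiliary responses in which two-fold cross-fitting has zero variance, although no learner, at any sample size, has a smaller worst-case error than the prediction zero. We then find the exact extent of this phenomenon. Suppose the likelihood ratio between the arms lies in $[1/t,t]$, and put $\chi=\gamma(1-\gamma)(t-1)^2/t$. Over all such families, the smallest ratio of minimax excess variance to minimax prediction error (with unlimited training data) is $(1+\chi)^{-(n-1)}$. For $K$-fold cross-fitting with equal folds and inverse probability weights, it is $(1+n\chi/K)^{-(K-1)}$.
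\end{abstract}

\section{Framing}
Let $n\ge2$ units carry iid tuples
\[
(X,R(0),R(1))
\]
with law $P$ on a standard Borel space. The covariate is $X$. The potential response $R(w)$ holds everything that would be recorded under assignment $w$. Its first coordinate $Y(w)$ is the metric of interest and has finite variance. The estimand is $\delta=\E Y(1)-\E Y(0)$.

Assignments $W_i$ are iid Bernoulli($\gamma$), independent of the tuples, with $0<\gamma<1$ known. We observe $W_i$ and $V_i=(X_i,R_i)$, where $R_i=R_i(W_i)$. Write
\[
s=\gamma(1-\gamma),\qquad a_i=a(W_i)=\frac{W_i-\gamma}{s},
\]
so that $\E a_i=0$ and $\E a_i^2=1/s$. The optimal adjustment and the corresponding oracle estimator are
\begin{align*}
g^*(x)&=(1-\gamma)\E[Y(1)|X=x]+\gamma\E[Y(0)|X=x],\\
\M^*&=\frac1n\sum_i a_i\,(Y_i-g^*(X_i)).
\end{align*}

An estimator $\M$ is a measurable function of the observations. We call it \textbf{unbiased} if $\E\M=\delta$ for every finitely supported $P$. Its \textbf{excess variance} is
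\[
\exc(\M,P)=ns\,(\Var\M-\Var\M^*).
\]
The main examples are \textbf{$K$-fold estimators}. Fix folds $F_1,\dots,F_K$ of size $m=n/K$, with $K\ge2$, and set
\begin{align}
\M=\frac1n\sum_k\sum_{i\in F_k}a_i\,(Y_i-\hat g_k(X_i)),\label{eq:kfold}
\end{align}
where $\hat g_k$ is computed in any way from the observations outside $F_k$.

If every $\hat g_k$ is the same fixed function $\hat g$, the excess variance is $\|\hat g-g^*\|^2=\E(\hat g(X)-g^*(X))^2$. \citet{nk} prove the analogous identity for sample means and, asymptotically, for smooth metrics. On that basis they fit $\hat g$ by least squares, and they propose prediction error as the way to size the potential for variance reduction. We ask whether prediction error really caps that potential.

To pose the question, let $\fam$ be a family of laws, representing what the analyst believes about the experiment. An estimator may be tuned to $\fam$, but must remain unbiased if the belief is wrong. Define
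\begin{align*}
\Ex(\fam)&=\inf_{\M\text{ unbiased}}\ \sup_{P\in\fam}\exc(\M,P),\\
\Ex_K(\fam)&=\inf_{\M\text{ of the form }\eqref{eq:kfold}}\ \sup_{P\in\fam}\exc(\M,P),\\
\Ls_N(\fam)&=\inf_{\hat g}\ \sup_{P\in\fam}\E\|\hat g-g^*\|^2,
\qquad \Ls_\infty(\fam)=\inf_N\Ls_N(\fam).
\end{align*}
The infimum defining $\Ls_N$ is over all learners trained on $N$ observations $(W_j,V_j)$. Thus a learner also knows $\fam$, and it sees every variable that an estimator sees.

Section \ref{sec:example} gives a family with $\Ls_\infty=1$ in which cross-fitting removes all variance. Section \ref{sec:general} finds the smallest possible values of $\Ex/\Ls_\infty$ and $\Ex_K/\Ls_\infty$ for every sample size and every bound on the likelihood ratio between the arms.

\section{Adjustments that cannot be learned}
\label{sec:example}
Let $X=(e_J,G)\in\real^{2d}$, where $e_J$ is the indicator vector of a category $J$ uniform on $\{1,\dots,d\}$ and $G\sim\mathcal N(0,I_d)$ is independent of $J$. The unknown parameters are $\alpha\in\{-1,1\}^d$, $A\in\real^{d\times d}$ and $\theta\in\real$. Put
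\[
\beta=\begin{bmatrix}\alpha\\0\end{bmatrix},\qquad
B=\begin{bmatrix}0&A\\-A^T&0\end{bmatrix}=-B^T.
\]
Let $(\xi(0),\xi(1))$ be independent of $X$, with a fixed known law satisfying
\begin{align}
|\xi(w)|\le1,\qquad(1-\gamma)\E\xi(1)+\gamma\E\xi(0)=0.\label{eq:signal}
\end{align}
We call $\xi$ the signal. The response is $R(w)=(Y(w),\xi(w),U(w))$, where
\begin{align}
Y(w)=\beta^TX+\theta\,\xi(w),\qquad U(w)=BX+\xi(w)\,\beta.\label{eq:model}
\end{align}
Here $U$ is a vector of auxiliary metrics. By \eqref{eq:signal}, $g^*(X)=\beta^TX=\alpha_J$. In particular, the prediction zero has error $1$.

\begin{lemma}
\label{lem:hard}
Let $\theta=0$. Draw $\alpha$ uniformly and, independently, draw $A$ with iid $\mathcal N(0,1)$ entries. Averaged over this prior, every learner trained on $N$ observations has $\E\|\hat g-g^*\|^2\ge1-3N/d$.
\end{lemma}
\begin{proof}
We may assume $1\le N<d/3$, so that $d-N-1\ge d/2$. Let $J$ be the category of the point to be predicted. With probability at least $1-N/d$, no training unit has category $J$.

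On that event, reveal to the learner all parameters except $\alpha_J$ and row $J$ of $A$. These two enter the training data only through the $J$th coordinates of $U_1,\dots,U_N$. Let $\boldsymbol\xi$ be the vector of training signals and $\Sigma=(G_i^TG_j)_{i,j\le N}$. Given the covariates, assignments, signals and $\alpha_J$, those $N$ coordinates have law $\mathcal N(\alpha_J\boldsymbol\xi,\Sigma)$. Denote the two densities by $p_+$ and $p_-$, and put $\mu^2=\boldsymbol\xi^T\Sigma^{-1}\boldsymbol\xi$. The Bayes error for $\alpha_J$ is
\[
1-\int\frac{(p_+-p_-)^2}{2(p_++p_-)}
\ \ge\ 1-\int(\sqrt{p_+}-\sqrt{p_-})^2
=1-2(1-e^{-\mu^2/2})\ \ge\ 1-\mu^2.
\]
The Wishart matrix $\Sigma$ is independent of $\boldsymbol\xi$ and has $\E\Sigma^{-1}=I/(d-N-1)$. Hence $\E\mu^2\le2N/d$, and the average error is at least $1-N/d-2N/d$.
\end{proof}

The \textbf{masked family} for a given signal consists of the laws \eqref{eq:model} for all $d,\alpha,A,\theta$. To place them on one space, pad $X$ and $U$ with zeros to finitely supported sequences. Letting $d\to\infty$ in Lemma \ref{lem:hard} shows that every masked family has
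\begin{align}
\Ls_N=1\quad\text{for all }N.\label{eq:unlearnable}
\end{align}

\subsection{Algorithm: two folds and zero variance}
\label{sec:two}
Take $\xi(1)=\gamma$ and $\xi(0)=\gamma-1$, so that $\delta=\theta$. The following is the two-fold algorithm of \citet[Section 2.1]{nk}, with a different rule for choosing the adjustment.
\begin{enumerate}
\item Split the units into two folds, each containing both arms. Let $\Delta_k$ denote the treatment mean minus the control mean within fold $k$.
\item Set $\hat g_1(x)=x^T\Delta_2U$ and $\hat g_2(x)=x^T\Delta_1U$.
\item Compute $\M^k=\Delta_kY-\Delta_k\hat g_k(X)$ and report $(\M^1+\M^2)/2$.
\end{enumerate}
Given the assignments, this estimate has mean $\delta$ whenever $X$ and $R(w)$ are integrable, whether or not the model holds. Under the model, $\Delta_kY=\delta+\beta^T\Delta_kX$ and $\Delta_kU=\beta+B\Delta_kX$. Since $B$ is skew-symmetric,
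\[
\M^1=\delta-(\Delta_1X)^TB\,\Delta_2X,\qquad
\M^2=\delta+(\Delta_1X)^TB\,\Delta_2X.
\]
Therefore \textbf{the reported estimate equals $\delta$ exactly}. Two points explain how this is compatible with \eqref{eq:unlearnable}.
\begin{itemize}
\item The term $BX$ masks $\beta$. Each $\hat g_k$ can be a very poor predictor, but the errors of the two folds are opposite.
\item The cancellation needs the responses of the units being adjusted. An estimator has those responses. A learner predicting at a new $x$ does not.
\end{itemize}

In this example the response reveals the assignment. Variance reduction matters most when the arms are hard to tell apart, so we next develop tools for that case.

\section{Unbiased estimators}
Throughout, $Z=\M-\M^*$. We regard $Z$ as a function of $W=(W_i)_i$ and $V=(V_i)_i$, using a fixed version of $g^*$.

\subsection{The adjustment implicit in an estimator}
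Call $\M$ \emph{design-unbiased} if, for all fixed tuples $\tau_j=(x_j,r_j(0),r_j(1))$, its mean over the assignments is $\frac1n\sum_j(y_j(1)-y_j(0))$. Every $K$-fold estimator is design-unbiased, since $\hat g_k$ does not depend on the assignments in $F_k$.

So is every unbiased estimator that is symmetric in the units. Indeed, let $\psi(\tau_1,\dots,\tau_n)$ be its bias at fixed tuples. Under $P=\sum_jp_j\delta_{\tau_j}$, the mean of $\psi$ is a homogeneous polynomial in $p$ that vanishes on the simplex, hence identically. Its coefficient of $p_1\cdots p_n$ is $n!\,\psi(\tau_1,\dots,\tau_n)$.

Averaging over permutations of the units preserves unbiasedness and does not increase variance. In the definition of $\Ex$ we may therefore restrict to symmetric, design-unbiased estimators. The first part of the next lemma is a one-coordinate version of the representation of \citet{spiess}.

\begin{lemma}
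\label{lem:implicit}
Let $\M$ be design-unbiased. There are measurable functions $h_i$, not depending on $P$, such that for all fixed tuples and each $w_i$,
\begin{align}
\E_{W_{-i}}Z=\frac{a(w_i)}{n}\big(g^*(x_i)-h_i(x_i;\tau_{-i})\big).\label{eq:implicit}
\end{align}
Here $\E_{W_{-i}}$ averages over the other assignments. If $\M$ is symmetric, the $h_i$ are a single function $h$. Moreover $\exc(\M,P)=ns\,\E Z^2$.
\end{lemma}
\begin{proof}
Fix $x_i$ and $\tau_{-i}$. When unit $i$ has assignment $w$ and observed response $r$, let
\[
C_w(r)=n\,\E_{W_{-i}}\M-\sum_{j\ne i}(y_j(1)-y_j(0)).
\]
Design-unbiasedness says that $\gamma C_1(r)+(1-\gamma)C_0(r')=y-y'$ for all $r,r'$. Thus
\[
y-\gamma C_1(r)=y'+(1-\gamma)C_0(r'),
\]
and the common value depends on neither $r$ nor $r'$. Call it $h_i$. Then $C_w(r)=a(w)(y-h_i)$. The same quantity for $\M^*$ is $a(w)(y-g^*(x_i))$. Subtracting gives \eqref{eq:implicit}.

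For the last claim assume $\E Z^2<\infty$, as otherwise both sides are infinite. By \eqref{eq:implicit} and Jensen's inequality, $g^*-h_i$ is square integrable and $\E Z=0$. The definition of $g^*$ gives
\begin{align}
\E[a_i^2(Y_i-g^*(X_i))\,|\,X_i]=0.\label{eq:normal}
\end{align}
Conditioning first on the tuples and $W_i$, and then on $X_i$ and $\tau_{-i}$,
\[
\E[Z\,a_i(Y_i-g^*(X_i))]=\frac1n\E[(g^*-h_i)\,a_i^2(Y_i-g^*(X_i))]=0.
\]
Hence $Z$ and $\M^*$ are uncorrelated.
\end{proof}

\subsection{Likelihood ratio weights}
\begin{definition}
For $1\le t<\infty$, the law $P$ has \textbf{effect at most $t$} if the law of $(X,R(1))$ has a density $\rho$ with respect to that of $(X,R(0))$, and $1/t\le\rho\le t$. We set
\[
\chi=s\,\frac{(t-1)^2}{t},\qquad
\kappa_K=\Big(1+\frac{n\chi}{K}\Big)^{-(K-1)}.
\]
\end{definition}

Assume that $P$ has effect at most $t$. Given $V$, the assignments are independent, and $W_j=1$ with probability $\gamma\rho_j/(\gamma\rho_j+1-\gamma)$, where $\rho_j=\rho(V_j)$. The bounded weight
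\[
\ell_j=(\gamma\rho_j+1-\gamma)\,\rho_j^{-W_j}
\]
converts this conditional law back to Bernoulli($\gamma$):
\begin{align}
\E[\ell_j\,\phi(W_j)\,|\,V]=\gamma\phi(1)+(1-\gamma)\phi(0).\label{eq:reweight}
\end{align}
In particular $\E[\ell_j|V]=1$, $\E[\ell_ja_j|V]=0$, and
\begin{align}
\E[\ell_j^2|V]=(\gamma\rho_j+1-\gamma)\Big(\frac{\gamma}{\rho_j}+1-\gamma\Big)
=1+s\frac{(\rho_j-1)^2}{\rho_j}\le1+\chi.\label{eq:second}
\end{align}
For each fold define $\Lambda_l=1+\sum_{j\in F_l}(\ell_j-1)$. Conditional independence gives
\begin{align}
\E[\Lambda_l^2|V]\le1+m\chi,\qquad
\E[\Lambda_l\,a_j|V]=0\quad(j\in F_l).\label{eq:Lambda}
\end{align}

\begin{lemma}
\label{lem:orth}
For $i\in F_k$, let $f_i$ be a square integrable function of $X_i$ and $(V_j)_{j\notin F_k}$, and put
\[
D_i=a_if_i\prod_{l\ne k}\Lambda_l.
\]
The $D_i$ are orthogonal. They satisfy $\E D_i^2\le\E f_i^2/(s\kappa_K)$, with equality if $\rho$ takes only the values $t$ and $1/t$. If $\E Z^2<\infty$ and $\E[ZD_i]=\E f_i^2/(ns)$ for every $i$, then
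\[
ns\,\E Z^2\ \ge\ \kappa_K\cdot\frac1n\sum_i\E f_i^2.
\]
\end{lemma}
\begin{proof}
If $i\ne j$ share a fold, $a_i$ has mean zero and is independent of all other factors of $D_iD_j$. If $i\in F_k$ and $j\notin F_k$, hold $V$ fixed. The assignments in $F_k$ then enter $D_iD_j$ only through $a_i\Lambda_k$, which has conditional mean zero by \eqref{eq:Lambda}. In both cases $\E D_iD_j=0$.

Conditioning on $V$ and $W_i$ gives $\E D_i^2\le(1+m\chi)^{K-1}\E[a_i^2f_i^2]$, with equality when \eqref{eq:second} is an equality. Also $a_i$ is independent of $f_i$, so $\E[a_i^2f_i^2]=\E f_i^2/s$. The last claim follows from Bessel's inequality $\E Z^2\ge\sum_i(\E ZD_i)^2/\E D_i^2$, where terms with $D_i=0$ are omitted.
\end{proof}

\section{Generalization}
\label{sec:general}
We can now say exactly how much of the prediction error must remain as variance. Note that $\kappa_n=(1+\chi)^{-(n-1)}$.

\begin{theorem}
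\label{thm:main}
Let $1\le t<\infty$ and $n\ge2$, and let $K\ge2$ divide $n$.
\begin{enumerate}
\item[(a)] Every family of laws with effect at most $t$ satisfies
\[
\Ex\ \ge\ \kappa_n\Ls_{n-1}\ \ge\ \kappa_n\Ls_\infty.
\]
\item[(b)] Every such family satisfies $\Ex_K\ge\kappa_K\Ls_\infty$.
\item[(c)] There is a masked family with effect at most $t$, depending only on $t$ and $\gamma$, for which
\[
\Ls_N=1\ \text{ for all }N,\qquad\Ex=\kappa_n,\qquad\Ex_K=\kappa_K.
\]
\end{enumerate}
Without a bound on the effect, the family of Section \ref{sec:two} has $\Ls_N=1$ for all $N$ and $\Ex=\Ex_K=0$.
\end{theorem}

\begin{proof}[Proof of (a)]
Let $\M$ be symmetric and unbiased, with $h$ as in Lemma \ref{lem:implicit}. Define a learner on $n-1$ observations by pretending that treatment has no effect:
\[
\hat g_{-i}(x)=h\big(x;(X_j,R_j,R_j)_{j\ne i}\big).
\]
This learner does not depend on $P$. Fix $P$ in the family with $\E Z^2<\infty$, and put $f_i=g^*(X_i)-\hat g_{-i}(X_i)$.

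By \eqref{eq:reweight}, weighting by $\prod_{j\ne i}\ell_j$ redraws the other assignments while leaving their responses unchanged. That is the average in \eqref{eq:implicit} at the tuples $(X_j,R_j,R_j)$. Hence
\[
\E\Big[Z\prod_{j\ne i}\ell_j\,\Big|\,V,W_i\Big]=\frac{a_if_i}{n}.
\]
The weights are bounded, so $f_i$ is square integrable. Apply Lemma \ref{lem:orth} with $n$ folds of size one, for which $\Lambda_j=\ell_j$. The last display gives $\E[ZD_i]=\E f_i^2/(ns)$, and so
\[
\exc(\M,P)\ \ge\ \kappa_n\,\E\|\hat g_{-n}-g^*\|^2.
\]
Take the supremum over $P$ and the infimum over $\M$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\M$ be a $K$-fold estimator, and fix $P$ in the family with $\E Z^2<\infty$. We have
\[
Z=\frac1n\sum_l\sum_{j\in F_l}a_j\,(g^*-\hat g_l)(X_j).
\]
The functions $\hat g_l$ may have enormous errors that cancel in $Z$. We first remove every part of them that could cancel.

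For a function $\phi$ of $(W,V)$, let $Q_j\phi$ be its average when $W_j$ is replaced by a fresh Bernoulli($\gamma$) variable and $V$ is held fixed. Define the commuting operators
\[
H_l=I+\sum_{j\in F_l}(Q_j-I),\qquad S_k=\prod_{l\ne k}H_l.
\]
If $\phi$ does not involve the assignments in $F_l$, then $H_l\phi=\phi$ and $H_l(a_j\phi)=0$ for $j\in F_l$. Thus $S_k$ annihilates the terms of $Z$ from all folds but $F_k$:
\begin{align}
S_kZ=\frac1n\sum_{i\in F_k}a_i\,(g^*-\tilde g_k)(X_i),
\qquad\tilde g_k(x)=S_k[\hat g_k(x)].\label{eq:isolated}
\end{align}
Computing $\tilde g_k$ needs only finitely many refits with altered assignment labels. It requires no knowledge of $P$.

By \eqref{eq:reweight}, $Q_j\phi=\E[\ell_j\phi\,|\,V,W_{-j}]$. So $Q_j$ has norm at most $\sqrt{1+\chi}$ on $L^2$, and $S_k$ has norm at most $\Gamma=(2m\sqrt{1+\chi})^{K-1}$. The second moment of \eqref{eq:isolated} is $\frac{m}{n^2s}\E\|\tilde g_k-g^*\|^2$. Therefore
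\begin{align}
\E\|\tilde g_k-g^*\|^2\le K\Gamma^2\,\exc(\M,P).\label{eq:crude}
\end{align}

Next we bound the bias of $\tilde g_k$ sharply. Let $\bar g_k(x)=\E\tilde g_k(x)$, and put $f_i=(g^*-\bar g_k)(X_i)$ for $i\in F_k$. The formula for $Q_j$ shows that $H_l\phi$ and $\Lambda_l\phi$ have the same conditional mean, given $V$ and the assignments outside $F_l$. Also $H_l$ commutes with multiplication by $\Lambda_{l'}$ for $l'\ne l$. Using these facts once for each $l\ne k$, and then \eqref{eq:isolated},
\[
\E[ZD_i]=\E[a_if_i\,S_kZ]
=\frac{\E[f_i\,(g^*-\tilde g_k)(X_i)]}{ns}=\frac{\E f_i^2}{ns}.
\]
Lemma \ref{lem:orth} now gives
\begin{align}
\frac1K\sum_k\|\bar g_k-g^*\|^2\le\frac{\exc(\M,P)}{\kappa_K}.\label{eq:bias}
\end{align}

Given $qn$ observations, split them into $q$ batches of size $n$. Compute $\frac1K\sum_k\tilde g_k$ on each batch and average over batches. By convexity, \eqref{eq:bias} bounds the squared bias of this learner, and \eqref{eq:crude} divided by $q$ bounds its variance. Hence
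\[
\Ls_{qn}\le\Big(\frac1{\kappa_K}+\frac{K\Gamma^2}{q}\Big)\sup_{P\in\fam}\exc(\M,P).
\]
Let $q\to\infty$.
\end{proof}

\begin{proof}[Proof of (c) and the last claim]
Independently of $X$, draw $\zeta(0),\zeta(1)\in\{t,1/t\}$, choosing the value $t$ with probability $t/(1+t)$ for $\zeta(1)$ and $1/(1+t)$ for $\zeta(0)$. Use the signal
\[
\xi(w)=\frac{s\,(\zeta(w)-1)}{\gamma+(1-\gamma)\zeta(w)}\ \in[\gamma-1,\gamma].
\]
The signal determines $\zeta$, and the response is the same function of $(X,\xi)$ in both arms. So $\rho_j=\zeta_j(W_j)\in\{t,1/t\}$. Direct substitution, followed by \eqref{eq:second}, gives
\begin{align}
1-a_j\xi_j=\frac{\rho_j^{1-W_j}}{\gamma+(1-\gamma)\rho_j}=\frac{\ell_j}{1+\chi}.\label{eq:match}
\end{align}
Multiplying by $a_j$ and taking means shows $\E[a_j^2\xi_j]=0$, which is the centering in \eqref{eq:signal}. Hence \eqref{eq:unlearnable} holds.

Form the weighted fold totals
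\[
\tilde X_l=\sum_{j\in F_l}a_jX_j,\qquad
\tilde U_l=\sum_{j\in F_l}a_jU_j,\qquad
\tilde\xi_l=\sum_{j\in F_l}a_j\xi_j.
\]
With $\lambda=(1+\chi)/(1+m\chi)$, define
\begin{align}
\hat g_k(x)=\lambda\sum_{l\ne k}I_{kl}\,x^T\tilde U_l,\qquad
I_{kl}=\int_0^1\prod_{p\ne k,l}(1-u\lambda\tilde\xi_p)\,du.\label{eq:best}
\end{align}
This uses no data from $F_k$, so it defines a $K$-fold estimator. Under the model, $\tilde U_l=B\tilde X_l+\tilde\xi_l\beta$, and
\[
\sum_k\sum_{i\in F_k}a_i\hat g_k(X_i)
=\lambda\sum_{k\ne l}I_{kl}\,\tilde X_k^TB\tilde X_l
+\sum_k\beta^T\tilde X_k\sum_{l\ne k}\lambda\tilde\xi_lI_{kl}.
\]
The first sum vanishes, because $I_{kl}=I_{lk}$ and $B=-B^T$. In the second,
\[
\sum_{l\ne k}\lambda\tilde\xi_lI_{kl}
=-\int_0^1\frac{d}{du}\prod_{l\ne k}(1-u\lambda\tilde\xi_l)\,du
=1-\prod_{l\ne k}(1-\lambda\tilde\xi_l).
\]
Consequently
\begin{align}
Z=\frac1n\sum_k\sum_{i\in F_k}a_i\,g^*(X_i)\prod_{l\ne k}(1-\lambda\tilde\xi_l).\label{eq:residual}
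\end{align}
By \eqref{eq:match}, $1-\lambda\tilde\xi_l=\Lambda_l/(1+m\chi)$. So $Z=\frac{\kappa_K}{n}\sum_iD_i$ with $f_i=g^*(X_i)=\pm1$. The equality case of Lemma \ref{lem:orth} yields, for every law in the family,
\[
\exc(\M,P)=ns\cdot\frac{\kappa_K^2}{n^2}\cdot\frac{n}{s\kappa_K}=\kappa_K.
\]
Thus $\Ex_K\le\kappa_K$, and the choice $K=n$ gives $\Ex\le\kappa_n$. Parts (a) and (b) supply the reverse inequalities.

For the signal of Section \ref{sec:two} we have $a_j\xi_j=1$, so $\tilde\xi_l=m$. Equation \eqref{eq:residual} holds for any $\lambda$, and $\lambda=1/m$ gives $Z=0$.
\end{proof}

\section{Applications}

\subsection{No treatment effect}
When $t=1$, as in an A/A test, prediction error is exactly the limit. Every such family has
\[
\Ex=\Ls_{n-1}.
\]
Theorem \ref{thm:main}(a) gives one inequality. For the other, take any learner on $n-1$ observations. Since $W$ is independent of $V$, averaging the learner over the assignment labels does not increase its error. Use the averaged learner in \eqref{eq:kfold} with $K=n$. By Lemma \ref{lem:orth} with $\Lambda_l=1$, the excess variance equals its prediction error.

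\subsection{Small effects and the number of folds}
Let $n\to\infty$ and $t\to1$ with $n\chi\to z^2$. In the family of Theorem \ref{thm:main}(c), $z$ is the limiting difference in mean signal between the arms, measured in standard errors. Then
\[
\kappa_K\to\Big(1+\frac{z^2}{K}\Big)^{-(K-1)}\quad(K\text{ fixed}),
\qquad\kappa_n\to e^{-z^2}.
\]
So the general link between prediction and variance breaks at the scale $t-1\asymp n^{-1/2}$, where the arms first become distinguishable. At $z^2=8$, roughly $80\%$ power for a two-sided $5\%$ test, the fraction of the prediction error that must remain is as follows.
\begin{center}
\begin{tabular}{cccc}
$K=2$&$K=5$&$K=10$&all unbiased estimators\\\hline
$0.2$&$0.022$&$0.0050$&$0.00034$
\end{tabular}
\end{center}
The usual reason to add folds is to enlarge the training set, a benefit with quickly diminishing returns. In this family a larger training set is worth nothing to a learner. Extra folds help because they allow cancellations of higher order.

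\subsection{Scalar responses}
The constants do not improve if the response must be a bounded scalar. Take $\theta=0$, so that $Y=\pm1$. Let $\varphi$ be a Borel injection from the values of $(\xi,U)$ into $(0,\frac12)$, and let $\omega$ be an independent fair sign. Record only
\[
Y'=Y+\omega\,\varphi(\xi,U).
\]
Observing $Y'$ is equivalent to observing $(Y,\xi,U,\omega)$, and neither $g^*$ nor $\rho$ changes. So $\Ls_N=1$ still. Apply \eqref{eq:best} to the decoded values, using zero when decoding is impossible. Then $Z$ is again given by \eqref{eq:residual}.

\subsection{Responses with few bits}
The preceding encoding uses unlimited precision. The next result determines, up to a logarithmic factor, how many bits a response needs for an experiment of size $n$ to outperform a learner with $qn$ observations by a constant margin. No bound on the effect is imposed.

\begin{theorem}
\label{thm:bits}
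Consider response spaces with at most $2^b$ points and $|Y|\le1$.
\begin{enumerate}
\item[(a)] Every family on such a space satisfies, for all $N\ge1$,
\[
\Ls_{n-1+N}\le\Ex+\frac{6(n-1)b}{sN}.
\]
\item[(b)] For each $0<\epsilon<1$ there is $c=c(\epsilon,\gamma)$ such that, for all integers $n,q\ge2$, some family has
\[
b\le c\,q\log q,\qquad\Ex\le\epsilon,\qquad\Ls_{qn}\ge1-\epsilon.
\]
\end{enumerate}
\end{theorem}
By (a), any family with the gap in (b) must have $b\ge(1-2\epsilon)s(q-1)/6$.

\begin{proof}[Proof of (a)]
Let $\M$ be symmetric and unbiased. Given all tuples, the $a_i$ are orthogonal, and \eqref{eq:implicit} shows that $Za_i$ has conditional mean $(g^*(X_i)-h(X_i;\tau_{-i}))/(ns)$. Bessel's inequality gives
\[
\E\|h(\cdot\,;\tau_{-n})-g^*\|^2\le\exc(\M,P).
\]
From the first $n-1$ observations, list the functions $h(\cdot\,;\tau_{-n})$ for all values of the missing potential responses, and clip them to $[-1,1]$. The list has at most $2^{(n-1)b}$ members. Its best member has expected error at most $\exc(\M,P)$.

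On the remaining $N$ observations use the loss $s\,a^2(Y-f(X))^2$. By \eqref{eq:normal}, its mean exceeds that of $g^*$ by $\|f-g^*\|^2$. We use a standard fact \citep[Section 3.3]{cbl}: if $\exp(-\eta\cdot\mathrm{loss})$ is concave in the prediction, the exponentially weighted average of $M$ predictors has cumulative loss at most $(\ln M)/\eta$ above the best of them. Since $sa^2\le1/s$, the condition holds on $[-1,1]$ with $\eta=s/8$. Average the $N$ successive predictors and use convexity. The resulting learner has error at most $\exc(\M,P)+8(n-1)b\ln2/(sN)$.
\end{proof}

\begin{proof}[Proof of (b)]
Set
\[
\nu=\lceil\ln(4/\epsilon)\rceil,\qquad
L=\max\{1,\lfloor(n-1)/\nu\rfloor\},\qquad
d=\lceil12\nu q/\epsilon\rceil.
\]
Then $n\le2\nu L$ and $(1-1/L)^{n-1}\le\epsilon/4$. Give each unit an extra covariate, a segment label uniform on $\{1,\dots,L\}$. Each segment follows the model of Section \ref{sec:two} with $\theta=0$ and its own $(\alpha,A)$, subject to $\|A\|_F^2\le8d^2/\epsilon$.

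Record only $(Y,U^\circ)$, where $U^\circ$ rounds each coordinate of $U$ to the nearest point of $\{j/p:j\in\mathbb Z,\ |j|\le p^2\}$. Rounding a number $u$ incurs squared error at most $(1+u^4)/p^2$. Each coordinate of $U$ has fourth moment $O(d^4/\epsilon^2)$. Hence an integer $p$ polynomial in $d$, $1/\epsilon$ and $1/s$ ensures, in every segment,
\begin{align}
\E|U^\circ-U|^2\le\frac{\epsilon s^3}{4(1+2\nu)}.\label{eq:round}
\end{align}
The response has $b=1+2d\log_2(2p^2+1)\le c\,q\log q$ bits.

\emph{Prediction.} Give the segments independent priors as in Lemma \ref{lem:hard}, conditioned on the norm constraint. Fix the segment of the point to be predicted. Units in other segments are uninformative, and the expected number of training units in this one is $qn/L\le2\nu q$. Without the constraint on this segment, Lemma \ref{lem:hard} gives error at least $1-6\nu q/d\ge1-\epsilon/2$, even for a learner that sees $U$ itself. By Markov's inequality the constraint fails with probability at most $\epsilon/8$. A learner clipped to $[-1,1]$ has loss at most $4$, so imposing the constraint lowers the bound by at most $\epsilon/2$.

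\emph{Estimation.} Use \eqref{eq:kfold} with $K=n$. Adjust unit $i$ by the average of $a_jX_i^TU_j^\circ$ over the other units $j$ in its segment, or by zero if there are none. Let $n_l$ be the size of segment $l$. Since $a_j\xi_j=1$ and the masks cancel within segments, $Z=Z_1-Z_2$ with
\begin{align*}
Z_1&=\frac1n\sum_{i\text{ alone in its segment}}a_i\,g^*(X_i),\\
Z_2&=\frac1n\sum_{l:\,n_l\ge2}\frac1{n_l-1}\sum_{i\ne j\text{ in segment }l}a_ia_jX_i^T(U_j^\circ-U_j).
\end{align*}
We have $ns\,\E Z_1^2=(1-1/L)^{n-1}\le\epsilon/4$. Given the labels, the segment terms in $nZ_2$ are independent with mean zero. Since $|a_i|\le1/s$ and $\E XX^T\preceq I$, the triangle inequality bounds the second moment of the $l$th term by $n_l^2s^{-4}$ times the right side of \eqref{eq:round}. Finally,
\[
\E\sum_ln_l^2=n\Big(1+\frac{n-1}{L}\Big)\le n(1+2\nu).
\]
So $ns\,\E Z_2^2\le\epsilon/4$, and $ns\,\E Z^2\le\epsilon$.
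\end{proof}

\section{Practical considerations}

\subsection{Noise in the auxiliary metrics}
The gap does not require exact linear relations. In Section \ref{sec:two}, add independent $\mathcal N(0,\sigma^2I)$ noise $\varepsilon$ to $U$, and suppose each arm of each fold has $n/4$ units. The error of the estimate becomes
\[
-\tfrac12\big((\Delta_1X)^T\Delta_2\varepsilon+(\Delta_2X)^T\Delta_1\varepsilon\big).
\]
As $\operatorname{tr}\operatorname{Cov}X\le d+1$, its variance is at most $32\sigma^2(d+1)/n^2$. Added noise cannot help a learner. With $d=30n$ and $\sigma=0.01$, we have $\Ls_n\ge0.9$. Yet the variance is below $0.025\cdot4/n$, where $4/n$ is the variance that corresponds to a prediction error of $1$.

\subsection{Scope of the bounds}
\begin{itemize}
\item The constants are extremes over all families. We do not suggest that field data have the structure \eqref{eq:model}. Without it, \eqref{eq:best} remains unbiased but may have a large variance.
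\item The bound $t$ concerns the whole recorded response. With $\theta=0$ in \eqref{eq:model}, the metric $Y$ is unaffected by treatment. A small effect on the metric alone therefore does not make prediction error a cap.
\item The exact constants are for additive effects, independent assignment and exact unbiasedness. Theorem \ref{thm:main}(b) concerns the weights in \eqref{eq:kfold} and compares with $\Ls_\infty$. We do not claim it for $\Ls_{n-1}$.
\item Theorem \ref{thm:main}(a) also covers cross-fitting with sample means, after a small correction. Report zero if some arm of some fold is empty, and otherwise divide by the probability that none is.
\end{itemize}

\section{Comparison with other methods}
The oracle $\M^*$ is the augmented inverse probability weighted estimator \citep{rrz}. Cross-fitting reaches its variance asymptotically when the outcome models are consistent \citep{dml,jinba}. \citet{nk} reduce the modeling task to one scalar function and compute the cost of an error in it. Their identity treats that function as fixed, and nothing here contradicts it. Our results show when the resulting prediction error limits every unbiased method, and by exactly how much it can be beaten otherwise.

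Exactly unbiased adjustment is developed by \citet{am}, \citet{wager} and \citet{loop}. The last of these write the variance as a mean squared prediction error plus covariances between units. They argue that the covariances are usually negligible, and give an example with correlation $+1$. The closest work is \citet{spiess}, who represents all unbiased estimators as sample-splitting adjustments and relates the best one to a prediction problem. He also observes that variance-minimizing adjustments need not be the best unit-by-unit predictions. To our knowledge, neither the complete separation in Section \ref{sec:example} nor the constants in Theorem \ref{thm:main} have appeared before.

Existing second-order lower bounds tie excess variance to regression rates for particular classes of outcome functions. Examples are \citet{gh} for partial linear models, \citet{lsl} for sequential experiments and \citet{cyt} for balancing designs. Theorem \ref{thm:main} applies to every family with bounded effect, and shows that no comparable bound holds for all families without restriction. \citet{klaassen} shows, under regularity conditions, that asymptotically linear estimation requires consistent estimation of the influence function. That function takes the response as an argument, so estimating it need not mean predicting from $X$. In Section \ref{sec:two} it is almost surely zero.

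\citet{lincrespo} reduce variance with in-experiment variables that are insensitive to treatment. Our auxiliary metrics are useful because treatment does move them, and cross-fitting keeps the estimate unbiased however it moves them.

Two devices are borrowed. Pairwise masks that cancel in a sum come from cryptography \citep{chaum,bonawitz}, and generating them from a secret bilinear form follows the key distribution scheme of \citet{blom}. The use of likelihood ratios as test functions for an unbiased estimator goes back to \citet{cr}. Here the masks allow an unbiased estimator to have, as its entire deviation from the oracle, a multiple of the sum of the test functions. That is why the upper and lower bounds meet exactly.

\end{document}
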